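# Rank growth under t-products, inverses and truncated T-SVDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The t-product of Kilmer and Martin gives third-order tensors a multiplication, an inverse and an SVD. These operations were originally applied to tensors stored as short sums of outer products, and were used to produce such sums. We prove lower bounds on the number of outer products that their results require.

Suppose that the tubes have length $p$, that $r\le n$, and that $k\max\{k,\sqrt p\}=o(r)$. For almost every real $n\times n\times p$ tensor with $r$ terms, the $k$-term truncated T-SVD has complex CP rank and border rank $(1-o(1))kp$. Thus decomposing each Fourier slice separately is asymptotically optimal. The same holds for products of $r$-term tensors with inner dimension $k$. In the same range, adding $k$ terms to an invertible $n$-term tensor can raise the rank of its inverse from $n$ to $(1-o(1))(n+kp)$, which is also optimal. The product of almost every pair of $n\times n\times n$ tensors with $n$ terms has border rank $\Omega(n^{3/2})$.

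When $n\ge r\ge 6k\max\{k,\sqrt{kp}\}$, we also give inputs for which $\Omega(kp)$ terms are needed even at a fixed relative error.

*AMS classification:* 15A69, 65F30, 68Q17

*Keywords:* t-product, tensor rank, border rank, singular value decomposition

## 1. Introduction

A third-order tensor can be stored as a sum of outer products of vectors, which is the CP format. It can also be treated as an operator through the t-product of Kilmer and Martin [9]. Their paper connects these two descriptions in three places.

* The product of two tensors with $r$ terms has at most $r^2$ terms [9, Theorem 3.8].
* An invertible $n\times n\times p$ tensor with $n$ terms has an inverse with $n$ terms [9, Theorem 3.11]. A regularized version of this formula supplies their preconditioner.
* Algorithm T-Compress builds a CP approximation by first truncating the T-SVD and then compressing the truncation [9, Section 4.1].

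It is natural to ask how far these connections can be improved. Is there a product formula with $O(r)$ terms? Does the inverse stay short when a few terms are added? Does the truncated T-SVD of a short sum remain short?

In this paper we answer all three questions negatively, even for cubical tensors and typical inputs. Suppose that $r\le n$ and $k\max\{k,\sqrt p\}=o(r)$. We determine the following ranks over $\mathbb C$, including their leading constants.

| Operation | Real inputs | Rank of the result |
|---|---|---|
| $\mathcal A*\mathcal B$ | $n\times k\times p$ and $k\times n\times p$, with $r$ terms each | $(1-o(1))kp$ for almost all inputs |
| truncation $\mathcal A_k$ | $n\times n\times p$, with $r$ terms | $(1-o(1))kp$ for almost all inputs |
| $(\mathcal A_0+\mathcal E)^{-1}$ | $\mathcal A_0$ invertible with $n$ terms, $\mathcal E$ with $k$ terms | $(1-o(1))(n+kp)$ in the worst case |

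For $r=p=n$ the range is $k=o(\sqrt n)$. Taking $k$ to be a small multiple of $\sqrt n$ gives the bound $\Omega(n^{3/2})$ for products of cubical tensors with $n$ terms. The exact order for these full products remains open.

The upper bounds come from decomposing the Fourier slices one at a time; see [8] for related links between the T-SVD and CP. The difficulty lies in the lower bounds. A generic $n\times n\times n$ tensor has rank about $n^2/3$ [11], but our tensors depend on only $O(n^2)$ parameters, so a direct parameter count gives only a linear bound. Methods based on linear flattenings are also limited to $O(n)$ [4]. Landsberg and Michałek [10] obtained border rank $2.02n$ for explicit members of a family with $O(n^2)$ parameters, and Lovitz [12] obtained $3n-o(n)$ for other explicit tensors. Our examples are not explicit in their sense. The recent work [5] concerns direct sums of generic cubical tensors, whereas our blocks have rank-one slices and share their third mode.

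The closest earlier statement that we know concerns tensors with entries $X_{ij}Y_{jt}Z_{it}$. These are the Bhattacharya–Mesner outer products, used for video compression in [13]. Gnang and Filmus [6] observed that such an $n\times n\times n$ tensor can have CP rank $n$. Our examples have this form in the Fourier domain and raise that value to $\Omega(n^{3/2})$. We know of no earlier superlinear bound for any of the three operations on cubical inputs with $O(n)$ terms.

Our proof combines two known ideas. We differentiate a hypothetical short decomposition, as in Terracini's lemma. We then count multilinear forms in many arguments that vanish on pairs of its factors. That count is of Golod–Shafarevich type [7], and is essentially the induction behind the quantum Lovász local lemma of Ambainis, Kempe and Sattath [1].

Section 2 fixes notation and records the upper bounds. Section 3 proves a lower bound for a family of block tensors, and Section 4 transfers it to the three operations. Section 5 treats approximation, with consequences for compression and preconditioning. Section 6 lists the remaining questions.

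## 2. Background and notation

Script letters denote tensors, $\circ$ is the outer product, and $\otimes$ is the Kronecker product. An *$r$-term tensor* is a tensor
$$[[U,V,W]]=\sum_{\nu=1}^r u^{(\nu)}\circ v^{(\nu)}\circ w^{(\nu)}$$
with real factor matrices. Zero columns are allowed. A statement holds for *almost every* $r$-term tensor if the exceptional triples $(U,V,W)$ have Lebesgue measure zero.

We write $\operatorname{rank}\mathcal A$ for the least number of complex outer products with sum $\mathcal A$. The *border rank*, $\operatorname{brank}\mathcal A$, is the least $R$ such that $\mathcal A$ is a limit of tensors of rank at most $R$. A lower bound on either quantity also bounds the real rank. Neither quantity increases when linear maps are applied in the three modes, and in particular when we pass to a subtensor.

Let $\widehat{\mathcal A}$ be obtained by applying the unnormalized discrete Fourier transform to every tube of $\mathcal A$. Its frontal slices $\widehat A_t$, indexed by $t\in\mathbb Z/p\mathbb Z$, are the *Fourier slices* of $\mathcal A$. The transform preserves rank, border rank and relative errors in the Frobenius norm. The tensor $\mathcal A$ is real exactly when $\widehat A_{-t}=\overline{\widehat A_t}$ for all $t$.

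**Fact 1** ([9]). The Fourier slices of $\mathcal A*\mathcal B$ are $\widehat A_t\widehat B_t$, and those of $\mathcal A^{-1}$ are $\widehat A_t^{-1}$. The truncated T-SVD $\mathcal A_k$ keeps the $k$ leading singular triples of each Fourier slice.

We also use the algebraic description of border rank due to Alder and Strassen.

**Fact 2** ([3, Chapter 20]). The complex tensors of border rank at most $R$ are the common zeros of the polynomials that vanish on all sums of $R$ outer products. Suppose that a tensor $\mathcal T$ over an algebraically closed field $\mathbb K\supseteq\mathbb C$ satisfies these equations. Then there is a tensor $\mathcal H$ over $\mathbb K[[\epsilon]]$ such that $\mathcal T+\epsilon\mathcal H$ is a sum of $R$ outer products over $\mathbb K((\epsilon))$.

### 2.1. Slice-by-slice upper bounds

**Lemma 2.1.** *A product with inner dimension $k$ and a truncation $\mathcal A_k$ each have rank at most $kp$. If $\mathcal A_0\in\mathbb R^{n\times n\times p}$ is an invertible $n$-term tensor, $\mathcal E$ is a $k$-term tensor, and $\mathcal A=\mathcal A_0+\mathcal E$ is invertible, then $\operatorname{rank}\mathcal A^{-1}\le n+kp$.*

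**Proof.** In the first two cases, each of the $p$ Fourier slices has rank at most $k$.

The Fourier slices of $\mathcal A_0$ are $UD_tV^T$ with $D_t$ diagonal. Their inverses are $V^{-T}D_t^{-1}U^{-1}$, so $\operatorname{rank}\mathcal A_0^{-1}\le n$. Finally,
$$\mathcal A^{-1}=\mathcal A_0^{-1}-\mathcal A^{-1}*\mathcal E*\mathcal A_0^{-1},$$
and the last term has Fourier slices of rank at most $k$. □

## 3. A lower bound for block tensors

The same family of tensors will serve for all three operations.

**Definition 3.1.** Given vectors $w_{a,t},f_t\in\mathbb C^m$, where $1\le a\le k$ and $t\in\mathbb Z/p\mathbb Z$, the *block tensor* $\mathcal G(w,f)$ is the $km\times km\times p$ tensor with Fourier slices
$$\widehat G_t=\operatorname{diag}\big(w_{1,t}f_t^T,\ldots,w_{k,t}f_t^T\big).$$
We call the data $(w,f)$ *symmetric* if $w_{a,-t}=\overline{w_{a,t}}$ and $f_{-t}=\overline{f_t}$.

Throughout this section we take
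$$f_t=m^{-1/2}\big(1,\omega^t,\ldots,\omega^{(m-1)t}\big)^T,\qquad \omega=e^{2\pi\mathrm i/p}.\tag{3.1}$$
By the Vandermonde determinant, any set of at most $m$ of these vectors with distinct indices is linearly independent.

Put $N=km$, and let $a(i)$ be the block containing row $i$. Writing $w(i,t)$ for the coordinate of $w_{a(i),t}$ in that row, we have
$$\widehat{\mathcal G}(w,f)=\sum_{i=1}^N\sum_t w(i,t)\;e_i\circ(e_{a(i)}\otimes f_t)\circ e_t.\tag{3.2}$$
Let $R$ be the largest border rank of (3.2) over all complex $w$. Clearly $R\le kp$. Our goal is a nearly matching lower bound.

### 3.1. Differentiating a decomposition

Regard the $w(i,t)$ as indeterminates, and let $\mathbb K$ be an algebraic closure of $\mathbb C(w)$. Put $\mathbb O=\mathbb K[[\epsilon]]$ and $\mathbb L=\mathbb K((\epsilon))$.

**Lemma 3.2.** *There are vectors $x_\nu,y_\nu\in\mathbb L^N$ and $z_\nu\in\mathbb L^p$, $1\le\nu\le R$, with the following property. For every $(i,t)$, there are vectors $x'_\nu,y'_\nu,z'_\nu$ over $\mathbb L$ and a tensor $\mathcal H'$ over $\mathbb O$ such that*
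$$e_i\circ(e_{a(i)}\otimes f_t)\circ e_t+\epsilon\mathcal H'
=\sum_{\nu=1}^R\big(x'_\nu\circ y_\nu\circ z_\nu+x_\nu\circ y'_\nu\circ z_\nu+x_\nu\circ y_\nu\circ z'_\nu\big).\tag{3.3}$$

**Proof.** The equations for border rank at most $R$ vanish on (3.2) for every complex $w$, and hence identically in $w$. Fact 2 gives
$$\widehat{\mathcal G}(w,f)+\epsilon\mathcal H=\sum_{\nu=1}^R x_\nu\circ y_\nu\circ z_\nu.$$
In characteristic zero, the derivation $\partial/\partial w(i,t)$ extends to the algebraic extension $\mathbb K$. Acting on coefficients, it extends further to a derivation of $\mathbb L$ that preserves $\epsilon\mathbb O$. Apply it to both sides. □

### 3.2. Spaces of multilinear forms

Fix the vectors $x_\nu,y_\nu,z_\nu$. Consider multilinear forms with $\alpha$ arguments in $\mathbb L^N$, called *row arguments*, and $\beta$ arguments in $\mathbb L^p$, called *tube arguments*. Let $S(\alpha,\beta)$ consist of the forms that vanish whenever, for some $\nu$, a row argument equals $x_\nu$ and a tube argument equals $z_\nu$. Write $d(\alpha,\beta)=\dim S(\alpha,\beta)$, with $d(0,0)=1$.

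Fixing some arguments of such a form gives a member of the corresponding smaller space. We use this observation repeatedly.

**Lemma 3.3.** *Suppose that $\alpha,\beta\ge1$, $0<\theta<1$, and*
$$\frac{R\max\{\alpha,\beta\}}{Np}\le\theta(1-\theta).\tag{3.4}$$
*Then, for $0\le\alpha'\le\alpha$ and $0\le\beta'\le\beta$,*
$$
\begin{aligned}
d(\alpha',\beta')&\ge\theta N\,d(\alpha'-1,\beta')&&\text{if }\alpha'\ge1,\\
d(\alpha',\beta')&\ge\theta p\,d(\alpha',\beta'-1)&&\text{if }\beta'\ge1.
\end{aligned}
$$

**Proof.** We prove both inequalities by induction on $\alpha'+\beta'$. If either index is zero, there are no constraints and the assertion is immediate.

Otherwise, consider the forms that belong to $S(\alpha'-1,\beta')$ whenever their first row argument is fixed. They form a space of dimension $Nd(\alpha'-1,\beta')$. Substituting $x_\nu$ in that argument and $z_\nu$ in one tube argument defines a linear map into $S(\alpha'-1,\beta'-1)$. There are $R\beta'$ such maps, and their common kernel is $S(\alpha',\beta')$. Hence
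$$
\begin{aligned}
d(\alpha',\beta')&\ge Nd(\alpha'-1,\beta')-R\beta'd(\alpha'-1,\beta'-1)\\
&\ge N\Big(1-\frac{R\beta'}{\theta Np}\Big)d(\alpha'-1,\beta')\\
&\ge\theta N\,d(\alpha'-1,\beta').
\end{aligned}
$$
The second line uses the induction hypothesis, and the third uses (3.4). Exchanging the two kinds of argument proves the other inequality. □

An *index list* is a tuple $\tau=(i_1,\ldots,i_\alpha;t_1,\ldots,t_\beta)$ of row and tube indices. Evaluating a form at $\tau$ means evaluating it on the corresponding coordinate vectors. Let $D(\tau)$ be the number of distinct pairs $(a(i_s),t_j)$.

**Lemma 3.4.** *Assume the hypotheses of Lemma 3.3, and let $\beta\le m$. There is a nonempty set $\Omega$ of index lists such that, for $\tau$ uniform on $\Omega$:*

*(i) any specified $\alpha_0$ row positions and $\beta_0$ tube positions take specified values with probability at most $(\theta N)^{-\alpha_0}(\theta p)^{-\beta_0}$;*

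*(ii) we have*
$$\mathbb E\,D(\tau)\le\frac R\theta\Big(\frac\alpha N+\frac\beta p\Big).$$

**Proof.** For a subspace $V\subseteq\mathbb L^J$, let $V_0\subseteq\mathbb K^J$ be the reduction of $V\cap\mathbb O^J$ modulo $\epsilon$. The quotient $\mathbb O^J/(V\cap\mathbb O^J)$ is torsion-free, so $V\cap\mathbb O^J$ is a direct summand of $\mathbb O^J$. Therefore $\dim_{\mathbb K}V_0=\dim_{\mathbb L}V$. We apply this to spaces of forms, using their coefficients as coordinates.

Put $d=d(\alpha,\beta)$, which is positive by Lemma 3.3. Choose a set $\Omega$ of $d$ index lists such that evaluation on $\Omega$ is an isomorphism from $S(\alpha,\beta)_0$ to $\mathbb K^\Omega$.

For (i), consider the lists in $\Omega$ with the specified values. Their evaluations are linearly independent functionals on $S(\alpha,\beta)_0$. They all factor through the map into $S(\alpha-\alpha_0,\beta-\beta_0)_0$ that substitutes those values. Their number is therefore at most
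$$d(\alpha-\alpha_0,\beta-\beta_0)\le d\,(\theta N)^{-\alpha_0}(\theta p)^{-\beta_0}.$$

For (ii), introduce one more argument $y\in\mathbb L^N$. Let $S^+$ consist of the multilinear forms $\Psi(y;\cdot)$ satisfying two conditions:

* $\Psi(y;\cdot)\in S(\alpha,\beta)$ for every $y$;
* for every $\nu$, the form $\Psi(y_\nu;\cdot)$ vanishes whenever a row argument is $x_\nu$ or a tube argument is $z_\nu$.

Counting constraints as in Lemma 3.3 gives
$$
\begin{aligned}
\dim S^+&\ge Nd-R\alpha\,d(\alpha-1,\beta)-R\beta\,d(\alpha,\beta-1)\\
&\ge Nd-\frac{Rd}{\theta}\Big(\frac\alpha N+\frac\beta p\Big).
\end{aligned}\tag{3.5}
$$

Now let $\Psi\in S^+$ have coefficients in $\mathbb O$, and let $\Psi_0$ be its reduction. Fix a list $\tau$, a row position $s$ and a tube position $j$. Fill all other row and tube arguments according to $\tau$. The remaining trilinear form annihilates every term on the right of (3.3). Applying it to (3.3) for $(i_s,t_j)$ and reducing modulo $\epsilon$, we obtain
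$$\Psi_0(e_{a(i_s)}\otimes f_{t_j};\tau)=0.$$
Since $\beta\le m$, the vectors $e_{a(i_s)}\otimes f_{t_j}$ span a space of dimension $D(\tau)$ as $s$ and $j$ vary. Thus the functional $\Psi_0(\cdot;\tau)$ lies in a fixed space of dimension $N-D(\tau)$.

For each coordinate vector $y$, the form $\Psi_0(y;\cdot)$ belongs to $S(\alpha,\beta)_0$. Hence $\Psi_0$ is determined by the functionals $\Psi_0(\cdot;\tau)$ with $\tau\in\Omega$, and
$$\dim S^+\le\sum_{\tau\in\Omega}\big(N-D(\tau)\big).$$
Comparison with (3.5) proves (ii). □

### 3.3. The border rank bound

For an integer $q\ge5$, put
$$\gamma_q=(1-2/q)^5(1+1/q)^{-3}.$$
Then $\gamma_5=9/200$ and $\gamma_q\ge1-13/q$.

**Theorem 3.5.** *Let $q\ge5$ and $m\ge q^3\max\{k,\sqrt p\}$, and let $f$ be given by (3.1). There is a choice of $w$ such that $(w,f)$ is symmetric, all coordinates of $w$ are nonzero, $1<\|w_{a,t}\|_2<2$ for all $a,t$, and*
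$$\operatorname{brank}\mathcal G(w,f)\ge\gamma_qkp.$$

**Proof.** Take
$$\alpha=qk,\qquad\beta=\lceil\min\{m,p\}/q\rceil,\qquad\theta=1-2/q.$$
Then $\beta\le m$. Since $R\le kp$ and $q\ge5$,
$$\frac{R\max\{\alpha,\beta\}}{Np}\le\frac{\max\{\alpha,\beta\}}m\le\frac1q+\frac1{q^3}\le\theta(1-\theta).$$
Thus Lemma 3.4 applies.

Let $C(\tau)$ count the quadruples $(s,s',j,j')$ for which $a(i_s)=a(i_{s'})$ and $t_j=t_{j'}$. The Cauchy–Schwarz inequality gives $D(\tau)C(\tau)\ge(\alpha\beta)^2$. There are $km^2$ ordered pairs of rows lying in a common block. By Lemma 3.4(i),
$$
\begin{aligned}
\mathbb E\,C&\le\alpha\beta\Big(1+\frac{\alpha-1}{\theta^2k}\Big)\Big(1+\frac{\beta-1}{\theta^2p}\Big)\\
&\le\frac{\alpha^2\beta}{\theta^4k}\Big(1+\frac1q\Big)^2.
\end{aligned}
$$
Jensen's inequality now gives
$$\mathbb E\,D\ge\theta^4k\beta\,(1+1/q)^{-2}.$$
On the other hand,
$$\frac{\alpha p}{N\beta}\le\frac{q^2p}{m\min\{m,p\}}\le\frac1q,$$
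so Lemma 3.4(ii) gives $\mathbb E\,D\le R\beta(1+1/q)/(\theta p)$. Combining the two estimates yields $R\ge\gamma_qkp$.

By Fact 2, border rank $R$ is attained outside the zero set of some nonzero polynomial in $w$. The symmetric choices of $w$ form the image of $\mathbb R^{Np}$ under an invertible complex linear map, namely the Fourier transform. The polynomial therefore cannot vanish on a nonempty open subset of them. We choose $w$ outside its zero set and close to the point with all coordinates equal to $3/(2\sqrt m)$. □

## 4. Rank growth of products, inverses and truncations

We next produce block tensors from inputs with few terms. Note that a real tensor with at most $r$ nonzero tubes is an $r$-term tensor.

**Lemma 4.1.** *Let $\mathcal G=\mathcal G(w,f)$ have arbitrary symmetric data, and let $n\ge r\ge3km$.*

*(a) For every $\ell\ge k$, there are $r$-term tensors $\mathcal A\in\mathbb R^{n\times\ell\times p}$ and $\mathcal B\in\mathbb R^{\ell\times n\times p}$ whose product is $\mathcal G$ padded with zeros.*

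*(b) Suppose that all coordinates of $w$ and $f$ are nonzero, and let $\lambda>0$. There are an invertible $n$-term tensor $\mathcal A_0$ and a $k$-term tensor $\mathcal E$ such that $(\mathcal A_0+\mathcal E)^{-1}$ has Fourier slices*
$$\begin{bmatrix}P_t&\lambda\widehat G_t&0\\0&Q_t&0\\0&0&I_{n-2km}\end{bmatrix},\tag{4.1}$$
*where $P_t$ and $Q_t$ do not depend on $\lambda$.*

*(c) Suppose that every $\|f_t\|_2=1$. Suppose also that, for each $t$, the numbers $\rho_{a,t}=\|w_{a,t}\|_2$ either all vanish or satisfy $\max_a\rho_{a,t}<4\min_a\rho_{a,t}$. There is an $r$-term tensor $\mathcal A\in\mathbb R^{n\times n\times p}$ such that $\mathcal A_k$ contains $\frac25\mathcal G$ as a subtensor and $\|\mathcal A_k\|_F=2\|\mathcal G\|_F$. Moreover, $\widehat A_t=0$ when $\widehat G_t=0$, and $\sigma_k(\widehat A_t)>\sigma_{k+1}(\widehat A_t)$ otherwise.*

**Proof.** All tensors below are real because the data are symmetric.

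(a) Take $\widehat A_t=\operatorname{diag}(w_{1,t},\ldots,w_{k,t})$, with $m\times1$ blocks, and $\widehat B_t=\operatorname{diag}(f_t^T,\ldots,f_t^T)$, with $1\times m$ blocks. Each tensor has at most $km$ nonzero tubes. Pad both with zeros.

(b) Let $P_t$ be the $km\times km$ diagonal matrix listing the coordinates of $w_{1,t},\ldots,w_{k,t}$. Let $Q_t$ list $k$ copies of $f_t$ in the same way. Put $\Delta=I_k\otimes\mathbf 1\mathbf 1^T$, which has rank $k$. Then
$$\widehat G_t=P_t\Delta Q_t.\tag{4.2}$$
The inverse of (4.1) is therefore
$$\begin{bmatrix}P_t^{-1}&-\lambda\Delta&0\\0&Q_t^{-1}&0\\0&0&I\end{bmatrix}.$$
Its diagonal defines $\mathcal A_0$. The remaining part is a real matrix of rank $k$ independent of $t$, and defines $\mathcal E$.

(c) Let $\widehat A_t$ be block diagonal with the $k$ blocks
$$\begin{bmatrix}\frac32\rho_{a,t}&\rho_{a,t}f_t^T\\w_{a,t}&0\end{bmatrix},$$
padded with zeros. There are at most $k(2m+1)\le r$ nonzero tubes. Omitting subscripts, a nonzero block equals
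$$\rho\begin{bmatrix}1&0\\0&w/\rho\end{bmatrix}
\begin{bmatrix}3/2&1\\1&0\end{bmatrix}
\begin{bmatrix}1&0\\0&f^T\end{bmatrix}.$$
The left matrix has orthonormal columns, and the right matrix has orthonormal rows. The middle matrix has eigenvalues $2$ and $-1/2$, with leading eigenvector $(2,1)^T/\sqrt5$.

Thus the block has nonzero singular values $2\rho$ and $\rho/2$. The hypothesis on $\rho_{a,t}$ gives the stated gap, and the truncation keeps exactly the leading triple of every block. The truncated block has Frobenius norm $2\rho$ and lower right corner $\frac25wf^T$. □

Products and inverses are rational functions of the inputs, so one example will suffice to control almost all inputs. Truncation requires an additional argument, which adapts the noncrossing rule of von Neumann and Wigner [14]. We use standard facts about semialgebraic sets from [2].

**Lemma 4.2.** *Let $k<r\le n$. Consider the real factor matrices of $r$-term $n\times n\times p$ tensors. Those for which $\sigma_k(\widehat A_t)>\sigma_{k+1}(\widehat A_t)$ for every $t$ form a connected open set of full measure. On this set, $\mathcal A_k$ is a real analytic function of the factors.*

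**Proof.** Analyticity follows from that of the spectral projector of $\widehat A_t\widehat A_t^*$ onto its $k$ leading eigenvalues. The complementary set is closed and semialgebraic. It suffices to show that it has codimension at least two.

Fix $t$ and write $\widehat A_t=UD_tV^T$. If $\sigma_k(\widehat A_t)=0$, this matrix has rank at most $r-2$. The rank deficiencies of $U,D_t,V$, measured from $r$, then sum to at least two. This condition has codimension at least two.

Suppose that the set where $\sigma_k=\sigma_{k+1}>0$ has codimension at most one. It then contains a smooth hypersurface on which the eigenvalue $\mu=\sigma_k^2$ of $H=\widehat A_t\widehat A_t^*$ has constant multiplicity. Along this hypersurface, $\mu$ and its spectral projector $\Pi$ are smooth. Differentiating $H\Pi=\mu\Pi$ gives $\Pi\dot H\Pi=\dot\mu\Pi$ in every tangent direction.

At one point of the hypersurface, choose an $n\times2$ matrix $E$ with orthonormal columns in the eigenspace. Consider the real linear map sending a direction in the space of factors to the Hermitian matrix $E^*\dot HE$. It maps a hyperplane into $\mathbb RI_2$, so its rank is at most two.

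However, the direction $\dot U=XU$, with $X$ real symmetric, has image $2\mu E^*XE$. A Hermitian $2\times2$ matrix $\Theta$ is orthogonal to all these images only if $\mathrm iE\Theta E^*$ is real and skew-symmetric. If such a matrix is nonzero, its rank is two, so the range of $E$ is the complexification of a real plane. The real skew-symmetric matrices with range in that plane form a line. Hence the orthogonal complement of the images has dimension at most one, and the map has rank at least three. This is a contradiction. □

We can now prove the main result.

**Theorem 4.3.** *Let $k,p\ge1$ and $q\ge5$ be integers, and suppose that*
$$n\ge r\ge4q^3k\max\{k,\sqrt p\}.\tag{4.3}$$

*(a) Let $\ell\ge k$. Almost every pair of $r$-term tensors $\mathcal A\in\mathbb R^{n\times\ell\times p}$ and $\mathcal B\in\mathbb R^{\ell\times n\times p}$ satisfies*
$$\operatorname{brank}(\mathcal A*\mathcal B)\ge\gamma_qkp.$$

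*(b) Almost every $(n+k)$-term tensor $\mathcal A\in\mathbb R^{n\times n\times p}$ is invertible and satisfies $\operatorname{brank}\mathcal A^{-1}\ge\gamma_qkp$. Moreover, some $\mathcal A=\mathcal A_0+\mathcal E$ as in Lemma 2.1 satisfies*
$$\operatorname{rank}\mathcal A^{-1}\ge n-r+\gamma_qkp.$$

*(c) Almost every $r$-term tensor $\mathcal A\in\mathbb R^{n\times n\times p}$ has a unique truncation $\mathcal A_k$, and*
$$\operatorname{brank}\mathcal A_k\ge\gamma_qkp.$$

**Proof.** Put $m=\lceil q^3\max\{k,\sqrt p\}\rceil$, so that $3km\le r$. Apply Lemma 4.1 to the tensor $\mathcal G$ of Theorem 3.5. For each operation, we obtain a real input whose output contains a nonzero multiple of $\mathcal G$.

By Fact 2, there is a polynomial that vanishes on all tensors of border rank less than $\gamma_qkp$ but not on this output. Compose it with the operation, regarded as a function of the factor matrices. In (a) we obtain a nonzero polynomial, and in (b) a nonzero rational function. In (c) we obtain a nonzero real analytic function on the connected set of Lemma 4.2. Each is defined and nonzero almost everywhere.

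It remains to prove the second assertion of (b), for which we use the substitution method. Suppose that $\mathcal T$ is obtained from $\mathcal T'$ by adding a last row and column whose only nonzero tube is in the corner. In any decomposition of $\mathcal T$, some first factor $x$ has nonzero last coordinate. Project the first mode along $x$ onto the old coordinate subspace, and delete the last coordinate of the second mode. This removes a term and leaves $\mathcal T'$. Hence $\operatorname{rank}\mathcal T\ge\operatorname{rank}\mathcal T'+1$.

Applying this argument $n-2km$ times to (4.1) gives
$$\operatorname{rank}\mathcal A^{-1}\ge n-2km+\operatorname{rank}\mathcal G\ge n-r+\gamma_qkp.\qquad\square$$

**Corollary 4.4.** *Suppose that $r\le n$ and $k\max\{k,\sqrt p\}=o(r)$. For almost all $r$-term inputs, the products with inner dimension $k$ and the truncations $\mathcal A_k$ have rank and border rank $(1-o(1))kp$. The largest rank of an inverse in Lemma 2.1 is $(1-o(1))(n+kp)$.*

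**Proof.** Let $q\to\infty$ slowly enough that $r'=\lceil4q^3k\max\{k,\sqrt p\}\rceil=o(r)$. Combine Lemma 2.1 with Theorem 4.3, using $r'$ in place of $r$ in part (b). □

For fixed $k$ and $q$, the requirement $r=\Omega(\sqrt p)$ in parts (a) and (c) is necessary. The slices of these outputs have common row and column spaces of dimension at most $r$, so their tensor rank is at most $r^2$.

**Corollary 4.5.** *For almost every pair of $n$-term tensors $\mathcal A,\mathcal B\in\mathbb R^{n\times n\times n}$,*
$$\operatorname{brank}(\mathcal A*\mathcal B)\ge\frac9{200}\,n\Big\lfloor\frac{\sqrt n}{500}\Big\rfloor=\Omega(n^{3/2}).$$
*The same bound holds for almost every real $n\times n\times n$ tensor of the form $(X_{ij}Y_{jt}Z_{it})$.*

**Proof.** Put $k=\lfloor\sqrt n/500\rfloor$, which we may assume is positive. Apply Theorem 4.3(a) with $q=5$ and $r=p=\ell=n$.

By (4.2), the padded tensor $\widehat{\mathcal G}$ has the form in the second assertion, with complex $X,Y,Z$. Some equation for smaller border rank is therefore a nonzero polynomial in $X,Y,Z$. It is nonzero for almost all real values as well. □

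Almost every factor in the first assertion is invertible, with an $n$-term inverse. Thus the class covered by the inversion formula of [9] is far from being closed under multiplication. We have not optimized the constants.

## 5. An application to compression and preconditioning

Border rank describes approximation with arbitrarily small error. Applications usually permit a fixed error, so we now give a version for that setting. It concerns worst-case inputs and, for cubical tensors, a smaller range of $k$. The proof is a counting argument based on a theorem of Warren.

**Fact 3** ([15]). Let $M\ge L\ge1$. A list of $M$ real polynomials of degree at most three in $L$ variables attains at most $(12eM/L)^L$ sign vectors in $\{-1,1\}^M$.

**Lemma 5.1.** *Let $m\ge\max\{k,\sqrt{kp}\}$. There are real symmetric data $(w,f)$ satisfying the hypotheses of Lemma 4.1(c) such that $\mathcal G=\mathcal G(w,f)$ is nonzero and*
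$$\|\mathcal G-\mathcal Z\|_F\ge\|\mathcal G\|_F/\sqrt8$$
*for every $\mathcal Z$ of rank at most $kp/2000$.*

**Proof.** Put
$$p'=\lfloor p/2\rfloor+1,\qquad v=\min\{m,p'\},\qquad h=\lfloor p'/v\rfloor.$$
Then $hv\ge p/4$ and $kh\le m$. Let $R=\lfloor kp/2000\rfloor$ and $M=mkhv$.

We first find an $m\times kh\times v$ tensor $\mathcal W$ with entries $\pm1$ such that
$$\|\mathcal W-\mathcal Y\|_F^2\ge M/4\qquad\text{whenever }\operatorname{rank}\mathcal Y\le R.\tag{5.1}$$
If $R=0$, any choice works. Otherwise, the real parts of the entries of $\mathcal Y$ are cubic polynomials in at most $6Rm$ real variables. Add one further variable to all of them, so that zero can be counted as positive. The number $L$ of variables satisfies $L\le7Rm\le M/70$.

By Fact 3, there are at most $(840e)^{M/70}<e^{M/8}$ resulting sign vectors. Hoeffding's inequality shows that a uniform random sign vector differs from a given one in at most $M/4$ places with probability at most $e^{-M/8}$. Some $\mathcal W$ therefore differs from every one of them in more than $M/4$ places. Each such place contributes at least one to the squared error, which proves (5.1).

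Index the second mode of $\mathcal W$ by $(a,b)$, where $1\le a\le k$ and $0\le b<h$. Number the columns within each block of $\mathcal G$ from zero. For $0\le j<v$, set
$$w_{a,bv+j}=\mathcal W(:,(a,b),j),\qquad f_{bv+j}=e_b.$$
For $hv\le t<p'$, take $w_{a,t}=0$ and $f_t=e_0$. Extend the data by symmetry. They satisfy the hypotheses of Lemma 4.1(c), and $\|\widehat{\mathcal G}\|_F^2\le2M$.

Given signs $\xi_a$ and $\eta_b$, define
$$\Phi(\mathcal T)(i,(a,b),j)=\xi_a\eta_b\sum_{a',b'}\xi_{a'}\eta_{b'}\,\mathcal T\big((a',i),(a,b),b'v+j\big).$$
This map acts separately in the three modes, so it does not increase rank. For every choice of signs, $\Phi(\widehat{\mathcal G})=\mathcal W$. For independent uniform signs, the cross terms cancel in expectation, and $\mathbb E\|\Phi(\mathcal T)\|_F^2\le\|\mathcal T\|_F^2$. Consequently,
$$\|\widehat{\mathcal G}-\widehat{\mathcal Z}\|_F^2
\ge\mathbb E\|\mathcal W-\Phi(\widehat{\mathcal Z})\|_F^2
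\ge M/4\ge\|\widehat{\mathcal G}\|_F^2/8.\qquad\square$$

**Theorem 5.2.** *Suppose that $n\ge r\ge6k\max\{k,\sqrt{kp}\}$. In each case below, there are real inputs with a nonzero $n\times n\times p$ output $\mathcal T$ such that*
$$\|\mathcal T-\mathcal Z\|_F>c\,\|\mathcal T\|_F\qquad\text{whenever }\operatorname{rank}\mathcal Z\le kp/2000:$$

*(a) $\mathcal T$ is a product of two $r$-term tensors with inner dimension $k$, and $c=1/3$;*

*(b) $\mathcal T$ is the inverse of an $(n+k)$-term tensor, and $c=1/3$;*

*(c) $\mathcal T$ is the unique truncation $\mathcal A_k$ of an $r$-term tensor, and $c=1/15$.*

**Proof.** Take $m=\lceil\max\{k,\sqrt{kp}\}\rceil$, so that $3km\le r$. Let $\mathcal G$ be given by Lemma 5.1. Part (a) follows from Lemma 4.1(a), by restricting $\mathcal Z$ to the position of $\mathcal G$. In the same way, Lemma 4.1(c) gives relative error at least $1/(5\sqrt8)>1/15$ in part (c).

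For (b), perturb the data slightly, preserving symmetry, so that all coordinates are nonzero. By (4.1), as $\lambda\to\infty$, the tensor $\lambda^{-1}\mathcal A^{-1}$ tends to a padded copy of the perturbed block tensor. Relative distance from the tensors of rank at most $kp/2000$ is continuous away from zero and invariant under scaling. Since $1/\sqrt8>1/3$, a small perturbation and a large $\lambda$ suffice. □

Part (c) limits every compression method that first truncates the T-SVD and then approximates the truncation, including T-Compress. For $k=1$ and $p=n\ge36$, an input with $\lceil6\sqrt n\rceil$ terms can force the second stage to use more than $n/2000$ terms to reach relative error $1/15$. For $k=\lfloor(n/36)^{1/3}\rfloor$, an input with $n$ terms can force $\Omega(n^{4/3})$ terms.

Part (b) limits right preconditioners stored in CP form.

**Corollary 5.3.** *Let $n\ge6k\max\{k,\sqrt{kp}\}$. There is an invertible $(n+k)$-term tensor $\mathcal A\in\mathbb R^{n\times n\times p}$ such that every $\mathcal M$ with*
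$$\max_t\|I-\widehat A_t\widehat M_t\|_2\le1/3$$
*has rank greater than $kp/2000$.*

**Proof.** Take $\mathcal A$ from Theorem 5.2(b). The identity
$$\widehat A_t^{-1}-\widehat M_t=\widehat A_t^{-1}(I-\widehat A_t\widehat M_t)$$
gives $\|\mathcal A^{-1}-\mathcal M\|_F\le\|\mathcal A^{-1}\|_F/3$. □

We claim no bound on the condition number of this example.

## 6. Conclusions and future work

For $r\le n$ and $k\max\{k,\sqrt p\}=o(r)$, we showed that short CP representations of typical inputs give no asymptotic saving for products with inner dimension $k$ or for $k$-term T-SVD truncations. In the same range, each term added to an invertible $n$-term tensor can cost almost $p$ terms in its inverse.

Three questions remain. First, the largest rank of a product of two $n$-term cubical tensors lies between $\Omega(n^{3/2})$ and $n^2$, and we have not determined its order. Second, for cubical tensors our bounds at fixed error reach $k$ of order $n^{1/3}$, whereas the border rank bounds reach order $n^{1/2}$. Finally, our examples use generic or random data. Explicit examples would give superlinear rank bounds for explicit tensors, well beyond those of [10,12].
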